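# A Sharp Threshold on the Number of Rankings Required to Identify User Classes with Overlap 1/k

Claude

*Autonomous unpublished manuscript*

***Abstract*— Users fall into $C$ classes, each of unknown size between $N$ and $2N$. The users of a class share a ranking vector over $I$ items, and two classes agree on at most a fixed fraction $\rho\in(0,1)$ of the items. Each user ranks $m$ random items. We ask how large $m$ must be to identify all classes in the worst case, as $N\to\infty$ with $\log(CN)=o(I)$. If $1/\rho$ is an integer, we show that for every number of classes the sharp threshold is the solution of**

$$\Big(\sqrt\rho+(1-\sqrt\rho)\,e^{-Nm/I}\Big)^{m}=\frac1{C\sqrt N}.$$

**The same holds for every $\rho$ when $C=N^{o(1)}$. Integrality matters: for every other $\rho$, there is a choice of $C$ and $I$ for which a constant factor fewer rankings suffice. For fixed $C$ and $I\gg N\log N$, it follows that Marbach's connectivity bound $Nm^2/I\approx\log N$ can be beaten if $\rho<1/4$ and cannot be reached if $\rho>1/4$. The algorithms use exhaustive search.**

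## I. Introduction

A recommender system that knows which users share a taste can pool their rankings. Marbach [1] asked how many rankings per user any algorithm needs in order to find these classes. He studied *complete separation*, where two classes never give an item the same ranking. He joined two users of a class when they rank a common item, and required the resulting graph to be connected. This gives the bound $Nm^2/I\approx\log N$. He left open whether the bound is tight, and suggested that it might be attainable even when ranking vectors overlap.

In this paper we determine the number of rankings that is really required, including the constant. It is not governed by connectivity. A user who shares no item with its own class can still be placed by ruling out the other classes. Conversely, a well-connected user can resemble a wrong class more than its own.

The main difficulty is that the ranking vectors are unknown and arbitrary, and that there may be very many of them. An algorithm must then avoid sets of users who come from many different classes and agree by chance.

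## II. Problem Formulation

An *instance* is a partition of the users into $C\ge2$ classes, together with ranking vectors $r_1,\dots,r_C\in[0,1]^I$. Let
$$A_{cc'}=\{i: r_c(i)=r_{c'}(i)\}.$$
The instance is *admissible* if every class has between $N$ and $2N$ users and $|A_{cc'}|\le\rho I$ for all $c\ne c'$.

Each user $u$ independently chooses a uniform set $S_u$ of $m$ items and reports the rankings of its class on $S_u$. An algorithm sees these reports and outputs a partition. It may be randomized. It knows $N,C,I,\rho$, but not the vectors or the exact class sizes.

We say that $m$ rankings *suffice* if some algorithm finds the true partition with probability tending to 1, uniformly over admissible instances. We say that they *fail* if for every algorithm there are admissible instances on which this probability tends to 0. Both notions are monotone in $m$, since an algorithm can discard rankings at random.

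Throughout, $\rho\in(0,1)$ is fixed, $N\to\infty$, and $C$ and $I$ are arbitrary functions of $N$ with $\log(CN)=o(I)$. Logarithms are natural, and "whp" means with probability tending to 1.

## III. Coverage Model

In place of a graph on the users, we work with the items that a set of users covers. For a set $X$ of users let $U(X)=\bigcup_{u\in X}S_u$. Call $X$ *consistent* if no two of its users report different rankings for the same item.

Put $p=-\log(1-m/I)$. A given item lies in $U(X)$ with probability $\beta_X=1-e^{-|X|p}$. The indicators of these events are negatively associated, so Hoeffding's bound applies [14]. For every fixed set $A$ of items,
$$P\big(\big||A\cap U(X)|-\beta_X|A|\big|>x\big)\le2e^{-2x^2/I}.\tag{1}$$
We also use Maclaurin's inequality: for every $f\ge0$,
$$E\prod_{i\in S_u}f(i)\le\Big(\frac1I\sum_if(i)\Big)^m.\tag{2}$$

Define
$$s=\sqrt\rho,\qquad\theta(x)=s+(1-s)e^{-x},\qquad\psi=-\log\theta,\qquad L=\log(C\sqrt N).$$
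The function $\psi$ is increasing and concave, and
$$(1-s)(1-e^{-x})\le\psi(x)\le(1-e^{-x})\log(1/s).\tag{3}$$
Let $m^*$ be the positive solution of
$$m^*\psi(Nm^*/I)=L.$$
By (3), $m^*=\Theta(L+\sqrt{IL/N})$. In particular $m^*\to\infty$ and $m^*=o(I)$.

## IV. Main Results

*Theorem 1:* Suppose that $1/\rho$ is an integer or that $\log C=o(\log N)$. For every fixed $\varepsilon\in(0,1)$, if $m\le(1-\varepsilon)m^*$ then $m$ rankings fail.

*Theorem 2:* Suppose that $\rho\le1/2$ or that $C\le N$. For every fixed $\varepsilon>0$, if $m\ge(1+\varepsilon)m^*$ then $m$ rankings suffice.

*Theorem 3:* Suppose that $1/\rho$ is not an integer, and let $C=N$ and $I=\lfloor N\log N\rfloor$. There is an $\varepsilon>0$ such that $\lceil(1-\varepsilon)m^*\rceil$ rankings suffice.

Thus $m^*$ is the threshold for all sequences $C,I$ if and only if $1/\rho$ is an integer. At the two extremes we have
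$$m^*\sim\frac{\log(C^2N)}{\log(1/\rho)}\quad(I\ll NL),\qquad\quad\frac{N(m^*)^2}{I}\sim\frac{\log(C^2N)}{2(1-\sqrt\rho)}\quad(I\gg NL).$$

To compare with [1], fix $C$.

- If $I\ll N\log N$, which includes the many-user and balanced cases of [1], then $m^*$ exceeds the connectivity bound by an unbounded factor.
- If $I\gg N\log N$, the two agree asymptotically exactly when $\rho=1/4$.
- A completely separated instance satisfies the overlap condition for every $\rho$. So for $I\gg N\log N$ it can be solved with $Nm^2/I=(\frac12+\varepsilon)\log N$.

The last point is possible because the adversary in [1] may declare an isolated user to be a new class. Here all classes are known to be large.

The closing question of [1] concerns the full user-item matrix, and we can answer it as well.

*Corollary 1:* Assume the hypothesis of Theorem 1 and $\log(CI)=o(N)$. The sharp threshold for predicting every ranking of every user is
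$$\max\Big\{\frac{\log(C^2N)}{\log(1/\rho)},\ \frac IN\log(CI)\Big\}.$$

*Proof:* Let $m$ be at least $1+\varepsilon$ times this value. Then $Nm/I\to\infty$, so eventually $m\ge(1+\varepsilon/2)m^*$, and Theorem 2 gives the classes. Every class covers every item, except with probability at most $CIe^{-Nm/I}\to0$.

For the converse, the matrix determines the classes, and the first term is at most $m^*$. So Theorem 1 handles the first term. If $m\le(1-\varepsilon)(I/N)\log(CI)$, take classes of size $N$ with independent uniform entries in $[0,1]$. By negative association, all entries are observed with probability at most $(1-e^{-Np})^{CI}\to0$. An unobserved entry cannot be guessed. ■

## V. Related Work

The class model is due to Awerbuch et al. [2]. The graph used in [1] is the uniform random intersection graph, whose connectivity was analyzed by Blackburn and Gerke [3] and by Yağan and Makowski [4].

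Aditya et al. [5] and Xu et al. [6] study partially observed random binary block matrices. In the noiseless case, Xu et al. show that a search for consistent sets succeeds once $Nm^2/I$ exceeds an unspecified constant times the logarithm of the number of users. Our first step starts from their search, and adds a test that allows the exact constant to be reached for worst-case vectors.

Even [7] treats Gaussian mixtures with missing data and many classes. In our notation, he finds the scale $\log C+\sqrt{(I/N)\log C}$ for approximate clustering, up to logarithmic factors, and gives evidence of a computational gap. Ndaoud et al. [8] give exact recovery conditions, up to constants, for the bipartite block model.

Sharp constants are known for block models with independent edges [9], [10] and for fully observed two-component Gaussian mixtures [11]. For fixed $C$ and $I\gg N\log N$, our constant $2(1-\sqrt\rho)$ is the one that [10] would predict if the comparisons between pairs of users were independent. We know of no earlier sharp threshold for worst-case ranking vectors, or of a dependence on the integrality of $1/\rho$.

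The leave-one-out refinement in Section IX follows Gao et al. [12]. The pair counts in Sections VIII and X are those behind the Johnson and Plotkin bounds [13].

## VI. The Lower Bound

In this section we prove Theorem 1. Take $m=\lfloor(1-\varepsilon)m^*\rfloor$ and put $\lambda=Np$, $q=e^{-\lambda}$ and $\theta=\theta(\lambda)$. Passing to a subsequence, we may assume that $\lambda$ has a limit in $[0,\infty]$. Let $K=C$ if $1/\rho$ is an integer, and $K=2$ otherwise. Then $\log(K\sqrt N)\sim L$, and for large $N$
$$\theta^m\ge(K\sqrt N)^{-(1-\varepsilon/2)},\qquad m(1-q)=\Theta(L).\tag{4}$$
Since $(1-q)I/m=\Theta(\min\{N,I/m\})\to\infty$, we have $I(1-q)^2\gg L$. Choose $\delta$ with $\sqrt{L/I}\ll\delta\ll1-q$. Note that $m\delta=o(L)$.

We draw a random instance. On $\lceil\delta I\rceil$ *special* items, all classes have fixed and distinct rankings. The other items are *regular* and are filled in independently, as follows.

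- If $1/\rho$ is an integer, the classes choose independently and uniformly among $1/\rho$ values.
- Otherwise, $r_1(i)$ is a fair bit, and $r_2(i)$ is the same bit with probability $\rho$ and the opposite bit otherwise. Each remaining class uses a fixed value of its own.

Every class has $N$ *base users*, whose classes we reveal to the algorithm. We add $M=\lfloor(KN)^{1-\varepsilon/4}\rfloor$ *test users*, with classes independent and uniform in $\{1,\dots,K\}$.

A class exceeds size $2N$ with probability at most $K(eM/(KN))^N\to0$. An overlap exceeds $\rho I$ with probability at most $K^2e^{-2\rho^2\delta^2I}\to0$. So the instance is admissible whp. It is therefore enough to show that every algorithm whp mislabels a test user.

Let $U_c$ be the set of items ranked by the base users of class $c$. By (1) and Hoeffding's bound, whp the following holds for all distinct $c,c',c''\le K$. The sets $U_c,U_{c'},U_{c''},A_{cc'},A_{cc''}$ split the regular items in proportions within $O(\delta)$ of those of independent events with probabilities $1-q,1-q,1-q,\rho,\rho$. (For $K=2$, omit $c''$.) We condition on vectors and base users with this property.

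For a test user $u$ of class $c$, a class $c'\ne c$ with $c'\le K$, and an integer $j$, let $E_{c'}$ be the event that $S_u$ contains only regular items and
$$S_u\cap U_{c'}\subseteq A_{cc'},\qquad|S_u\cap U_c|\le j\le|S_u\cap U_{c'}|.$$

*Lemma 1:* There is a $j$ such that, uniformly over distinct $c,c',c''$,
$$P(E_{c'})\ge\theta^{2m}e^{-o(L)},\qquad P(E_{c'}\cap E_{c''})\le\theta^{3m}e^{o(L)}.$$

*Proof:* Let $f=s$ on $U_c$ and $f=1$ elsewhere. Let $g_{c'}$ equal 1 outside $U_{c'}$, $1/s$ on $U_{c'}\cap A_{cc'}$, and 0 elsewhere. On $E_{c'}\cap E_{c''}$, the product of $fg_{c'}g_{c''}$ over $S_u$ is at least $s^{-j}\ge1$. The average of this function is $\theta^3+O(\delta)$, so (2) gives the second bound.

For the first bound, consider four cells of regular items:

| Cell | Density $d_l$, up to $O(\delta)$ | Count $m_l$ |
|---|---|---|
| outside $U_c\cup U_{c'}$ | $q^2$ | $m-2x-y$ |
| $U_c\setminus U_{c'}$ | $q(1-q)$ | $x$ |
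| $(U_{c'}\setminus U_c)\cap A_{cc'}$ | $q(1-q)\rho$ | $x$ |
| $U_c\cap U_{c'}\cap A_{cc'}$ | $(1-q)^2\rho$ | $y$ |

If $S_u$ has these counts, then $E_{c'}$ holds with $j=x+y$. This has probability at least $m!\prod_l(d_l-m_l/I)^{m_l}/m_l!$. We choose $x$ and $y$ according to the limit of $\lambda$.

If $\lambda\to\infty$, take $x=0$ and $y=m$. The bound is $(\rho-o(1))^m$, while $\theta^2\to\rho$ and $m=\Theta(L)$.

If the limit is finite and positive, then again $m=\Theta(L)$. Take $x=\lfloor mq(1-q)s/\theta^2\rfloor$ and $y=\lfloor m(1-q)^2\rho/\theta^2\rfloor$. The four ratios $md_l/m_l$ are $\theta^2,\ \theta^2/s,\ \theta^2s,\ \theta^2$, up to factors $1+o(1)$. Stirling's formula gives $\theta^{2m}e^{-o(m)}$.

If $\lambda\to0$, then $m\lambda=\Theta(L)$ and $m/I=o(\lambda)$. Take $x=\lfloor sm\lambda\rfloor$ and $y=0$. The bound is
$$(esm\lambda/x)^{2x}e^{-2m\lambda+o(L)}=e^{-2(1-s)m\lambda+o(L)}=\theta^{2m}e^{o(L)}.\qquad■$$

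*Proof of Theorem 1:* Call $u$ *ambiguous* if some $E_{c'}$ occurs. By Lemma 1 and the second moment inequality, this has probability at least $\min\{K\theta^{2m},\theta^m\}e^{-o(L)}$. By (4), the expected number of ambiguous test users is at least $(KN)^{\varepsilon/4}e^{-o(L)}\to\infty$. This number is binomial, so whp it is at least half its mean.

For each ambiguous $u$ fix a corresponding $c'$. Call $u$ *disturbed* if another test user, of class $c''\in\{c,c'\}$, ranks an item of $S_u\setminus U_{c''}$. Given the class and items of $u$, this has probability at most
$$\frac{2M}{K}\cdot\frac{m^2}{I}\le2(KN)^{-\varepsilon/4}m\lambda.$$
If $\lambda\le L^2$, then $m\lambda\le(1+\lambda)m(1-q)=O(L^3)$ and the bound is $o(1)$. If $\lambda>L^2$, then $m=O(L)$ and $I\le Nm$, so $KIq\to0$. In that case whp every $U_c$ contains all items and nobody is disturbed. By Markov's inequality, there is a sequence $D\to\infty$ such that whp at least $D$ users are ambiguous and undisturbed.

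Now consider the posterior law of the test users' classes, given what the algorithm sees. A labelling has positive probability exactly when it makes every class consistent and respects the special items. Its probability is then proportional to $\rho^W$, where $W$ counts the pairs $(c,i)$ with $c\le K$ and $i$ a regular item ranked by a user labelled $c$.

This is immediate for independent uniform values. In the other construction, an item showing both bits contributes the constant $(1-\rho)/2$. An item showing one bit and covered by $w$ of the two classes contributes $\rho^{w-1}/2$.

Moving an ambiguous undisturbed user from $c$ to $c'$ preserves consistency and changes $W$ by $|S_u\cap U_c|-|S_u\cap U_{c'}|\le0$. Hence whp the true labelling has posterior probability at most $1/D$. Every algorithm therefore succeeds with probability at most $1/D+o(1)$. ■

## VII. An Inequality for a Single Item

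The upper bound rests on an estimate for the number of users who rank one item. Define
$$\alpha_1(k)=2\lfloor k/2\rfloor,\qquad\alpha_2(k)=k\,\mathbf 1\{k\ge2\}.$$
Let $\kappa=1$ if $\rho\le1/2$, and $\kappa=3/4$ otherwise.

*Lemma 2:* Let $Z$ be Poisson with mean $\mu>0$. There are $\alpha\in\{\alpha_1,\alpha_2\}$ and $b\ge0$ such that, with $a=E\alpha(Z)$,
$$\log E\,t^{\alpha(Z)}\le\tfrac a2(t^2-1)+b\quad\text{for all }t\ge0,\tag{5}$$
$$a\log(1/s)-b\ge\kappa\mu\psi(\mu).\tag{6}$$

*Proof:* Write $q=e^{-\mu}$. For $\alpha_1$ we have $a=\mu-(1-q^2)/2$ and
$$E\,t^{\alpha_1(Z)}=q\big(\cosh\mu t+t^{-1}\sinh\mu t\big)=:H(t^2),$$
where $H$ is entire of order $1/2$. Suppose that $H(t^2)=0$ for a complex $t$. The function $y(z)=\cosh tz+t^{-1}\sinh tz$ satisfies $y''=t^2y$, $y(0)=y'(0)=1$ and $y(\mu)=0$. Integration by parts gives
$$t^2\int_0^\mu|y|^2=-1-\int_0^\mu|y'|^2.$$
So all zeros of $H$ are negative reals, and Hadamard's factorization shows that $\log H$ is concave on $[0,\infty)$. Its tangent at 1 gives (5) with $b=0$.

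From $\mu\ge2(1-q)/(1+q)$ and $1+3q\ge(1+q)^2$ we get $a\ge\frac34\mu(1-q)$. With (3), this settles the case $\rho>1/2$.

Now let $\rho\le1/2$. Put $w=\log(1/s)$ and $G=\log(1-q+qe^w)-qw$, so that $\psi(\mu)=(1-q)w-G$. Then (6) reads
$$\mu G\ge b+(\mu(1-q)-a)w.\tag{7}$$
As a function of $w$, $G$ is nonnegative, convex and zero at 0. Hence $G$ and $G/w$ are nondecreasing. In each case below one term on the right of (7) vanishes, so we may take $w=\log\sqrt2$. Write $\sigma=\sqrt2-1$.

*Case $\mu\le\log2$.* Use $\alpha_1$ and $b=0$. Then (7) is equivalent to
$$\int_0^\sigma\frac{dx}{1+xe^{-\mu}}\ge w\,\frac{\sinh\mu}{\mu}.$$
The left side is concave in $\mu\ge0$ and the right side is convex. They are equal at $\mu=0$. At $\mu=\log2$ they equal $2\log\frac{1+\sqrt2}2>0.376$ and $3/8$, respectively.

*Case $\mu>\log2$.* Use $\alpha_2$, so that $a=\mu(1-q)$. With $y=\mu t$, (5) holds for $b=\max_{y\ge0}\Phi(y)$, where
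$$\Phi(y)=\log(e^y-y+\mu)-\mu-\frac{1-q}{2\mu}(y^2-\mu^2),\qquad\Phi(\mu)=0.$$
We must show $b\le\mu G$. The function $B(y)=y/(e^y-1)$ is decreasing and convex. Differentiation gives
$$\Phi'(y)=\frac{e^y-1}{e^y-y+\mu}\cdot\frac{1-q}{\mu}\cdot(y-\mu)D(y),\qquad D(y)=B(y)-1-\frac{B(y)-B(\mu)}{y-\mu}.$$
The function $D$ decreases from a positive value to $-1$, so it has one zero $y_0$. Hence $\Phi$ is largest at $0$ or at $\max\{\mu,y_0\}$.

For $y\ge\mu$ we have $D(y)\le B(y)-1-B'(\log2)=B(y)-2+2\log2$. This is below $0.08$, and it is negative for $y\ge1$. So $y_0>\mu$ forces $y_0<1$. In that case the first two factors of $\Phi'$ are at most 1 on $[\mu,y_0]$, and
$$\Phi(y_0)\le0.04(1-\log2)^2<0.004.$$

Next, $\Phi(0)=\log(1+\mu)-\mu(1+q)/2$ has derivative $\frac{1-\mu}2\big(\frac1{1+\mu}-q\big)$ in $\mu$. It is largest at $\mu=1$, where it is below $0.0093$. It decreases afterwards and is negative at $\mu=3/2$. Thus $b=0$ for $\mu\ge3/2$, and $b<0.0093$ otherwise.

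Finally, $G=\log(1+\sigma q)-qw$ is concave in $q$. It exceeds $0.014$ at $\mu=\log2$ and at $\mu=1$, and exceeds $0.011$ at $\mu=3/2$. So $\mu G>0.0097$ on $[\log2,3/2]$. ■

## VIII. Finding Nearly Pure Groups

We first find, for each class, a set of $n$ users that lies almost entirely in that class. From now on $\lambda=np$, $q=e^{-\lambda}$ and $Q=I\lambda^2$. We assume that for a constant $\gamma>0$,
$$n\to\infty,\quad n<N,\quad\lambda=O(1),\quad m\lambda=O(L),\quad\kappa m\psi(\lambda)\ge\log C+\gamma L.\tag{8}$$
It follows that $m\lambda=\Theta(L)$, $m\to\infty$, $m\le Ip=(1+o(1))m$ and $Q=\Theta(nL)$.

The algorithm works inside a *pool* of users. If $N\le4nL$, the pool contains everyone. Otherwise each user enters it independently with probability $2nL/N$. By Chernoff's bound, whp every class has between $n+1$ and $8nL$ pool users. Fix such a pool.

A *group* is a set of $n$ pool users. A *pure set* is a set of at most $n$ pool users from one class. There are at most $C(8eL)^n=e^{o(Q)}$ pure sets.

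*Lemma 3:* Fix an integer $h$ and $\delta>0$. The following hold whp.

(a) Let $X_1,\dots,X_l$, with $l\le h$, be pure sets from distinct classes. Let $A$ be a Boolean combination of the sets $A_{cc'}$ among at most $h$ classes. Uniformly over these choices,
$$|A\cap U(X_1)\cap\dots\cap U(X_l)|=|A|\,\beta_{X_1}\cdots\beta_{X_l}+o(\lambda I).$$

(b) No two pure sets of size at least $\delta n$ from different classes have a consistent union.

*Proof:* For (a), apply (1) to $X_1,\dots,X_l$ in turn with $x=\zeta\lambda I$. There are $e^{o(Q)}$ choices, and each fails with probability at most $2he^{-2\zeta^2Q}$. Let $\zeta\to0$ slowly.

For (b), let the sets be $X$ and $X'$, in classes $c$ and $c'$. By (a), $|U(X)\setminus A_{cc'}|=\Omega(\lambda I)$. Given such a set $U(X)$, the users of $X'$ avoid these items with probability at most $(1-\Omega(\lambda))^{\delta nm}=e^{-\Omega(Q)}$. A union bound finishes the proof. ■

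By inclusion-exclusion, (a) also holds when some $U(X_j)$ are replaced by their complements and $\beta_{X_j}$ by $1-\beta_{X_j}$.

A mixed group can be consistent merely because its users rank few common items. We therefore also test that a group has many coincidences. Split a group as $T=X\cup Y$, and let $k_i$ be the number of users of $Y$ who rank item $i$. Put $\mu=|Y|p$ and $\beta=\beta_X$, and let $a=E\alpha(Z)$ for $Z$ Poisson with mean $\mu$. Define
$$V_\alpha=\sum_{i\in U(X)}k_i+\sum_{i\notin U(X)}\alpha(k_i),\qquad v_\alpha=I\big(\beta\mu+(1-\beta)a\big).$$
Since $a\le\mu^2$ and $\beta\le\lambda-\mu$, we have $v_\alpha\le Q$.

The algorithm *accepts* $T$ if $T$ is consistent and $V_\alpha\ge v_\alpha-\delta Q$ for every split and both $\alpha\in\{\alpha_1,\alpha_2\}$. Acceptance depends only on the reports of the users in $T$.

*Lemma 4:* Assume (8). For every $\eta\in(0,1/4)$ there is a $\delta>0$ such that whp every pure group is accepted, and every accepted group has at least $(1-\eta)n$ users in one class.

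*Proof:* We compare with the *independent model*. There each user puts an independent Poisson($p$) number of marks on each item, and ranks the items it has marked. The number of items ranked is binomial with mean and median $m$, and given this number the set of items is uniform. Note that $V_\alpha$ increases with the sets $S_u$, and that changing one $k_i$ by 1 changes it by at most 2.

*Pure groups.* In the independent model, $V_\alpha$ is a sum of $I$ independent nonnegative terms. If $k$ users of $T$ rank an item, the square of its term is at most $2k(k-1)$. So the second moments sum to at most $2Q$.

If $k_i$ counted marks, the mean of $V_\alpha$ would be $v_\alpha$. The expected number of repeated marks is at most $Inp^2/2$, so $EV_\alpha\ge v_\alpha-Q/n$. Chernoff's method with $e^{-z}\le1-z+z^2/2$ gives
$$P(V_\alpha\le EV_\alpha-x)\le e^{-x^2/(4Q)}.$$
With probability at least $2^{-n}$ no user of $T$ ranks more than $m$ items, and the sets can then be extended to uniform $m$-sets. So in the true model each test fails with probability at most $2^ne^{-\Omega(Q)}$. There are only $e^{o(Q)}$ tests on pure groups.

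*Mixed groups.* Let $X$ be the largest part of $T$ that lies in one class, let $Y=T\setminus X$, and suppose that $\ell=|Y|>\eta n$. By Lemma 3(b), we need only consider groups in which every class has fewer than $\delta n$ users in $Y$. Fix such $X$ and $Y$. Condition on the choices of $X$, assuming that $U=U(X)$ satisfies Lemma 3(a). Take $\alpha$ and $b$ from Lemma 2.

Let $\pi_i(z)$ be the fraction of users in $Y$ whose class gives the ranking $z$ to item $i$. Put
$$s_i^2=\sum_z\pi_i(z)^2,\qquad t_i=s_i/s.$$
Then $s_i^2$ is the probability that the classes of two independent uniform members of $Y$ agree on $i$. The two members belong to the same class with probability at most $\delta/\eta$. Lemma 3(a), applied to each $A_{cc'}$, therefore gives
$$\sum_{i\in U}(t_i^2-1)\le O(\delta/\eta)\lambda I,\qquad\sum_{i\notin U}(t_i^2-1)\le O(\delta/\eta)I.\tag{9}$$
Here and below, the constants in $O(\cdot)$ do not depend on $\delta$ or $\eta$.

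Let $Y$ follow the independent model, and let $k_i$ count marks, which only increases $V_\alpha$. The expectation $E[\mathbf 1\{T\text{ consistent}\}\,s^{-V_\alpha}]$ factors over the items.

- For $i\in U$, all marks must agree with the ranking $z$ given by $X$. The factor is $e^{\mu(\pi_i(z)/s-1)}\le e^{\mu(t_i-1)}\le e^{\mu(t_i^2-1)/2}$.
- For $i\notin U$, given that there are $k\ge2$ marks, they agree with probability $\sum_z\pi_i(z)^k\le s_i^k\le s_i^{\alpha(k)}$. Also $\alpha(0)=\alpha(1)=0$. The factor is at most $E\,t_i^{\alpha(Z)}\le e^{a(t_i^2-1)/2+b}$.

We have $a\le\lambda^2$, and $b=O(\lambda^2)$ by (6). So by (9) the product is at most $\exp\big((1-\beta)Ib+O(\delta Q/\eta)\big)$. Moreover,
$$v_\alpha\log\tfrac1s-(1-\beta)Ib\ \ge\ \kappa I\mu\big(\beta\log\tfrac1s+(1-\beta)\psi(\mu)\big)\ \ge\ \kappa\ell m\psi(\lambda).$$
The first inequality follows from (6). The second uses convexity of $-\log$, the identity $\beta s+(1-\beta)\theta(\mu)=\theta(\lambda)$, and $I\mu\ge\ell m$. Markov's inequality now gives, in the independent model,
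$$P(T\text{ consistent},\ V_\alpha\ge v_\alpha-2\delta Q)\le\exp\big(-\kappa\ell m\psi(\lambda)+O(\delta Q/\eta)\big).\tag{10}$$

To return to the true model, draw an independent $\mathrm{Bin}(I,m/I)$ size for each $u\in Y$. By the median property and Chebyshev's inequality, all sizes lie in $[m-2\sqrt m,m]$ with probability at least $4^{-n}$. On this event, thin each $S_u$ uniformly to its size. The thinned sets follow the independent model conditioned on those sizes.

Thinning preserves consistency and drops each ranking with probability at most $2/\sqrt m$. A positive term of $V_\alpha$ is at least $k_i/2$, so the expected loss is at most $8V_\alpha/\sqrt m$. With probability at least $1/2$, the loss is at most twice this. Hence, for large $N$, the probability that $T$ is accepted is at most $2\cdot4^n$ times the bound (10).

There are $e^{o(Q)}$ choices of $X$ and $\ell$, and at most $(8eLC/\eta)^\ell=C^\ell e^{o(Q)}$ choices of $Y$. By (8), the total probability is at most
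$$\exp\big(-\gamma\eta nL+O(\delta Q/\eta)+o(Q)\big).$$
This tends to 0 when $\delta$ is small. ■

## IX. The Upper Bound

Two accepted groups have the same majority class exactly when they have subsets of size at least $n/2$ whose union is consistent. One direction is clear, and the other follows from Lemma 3(b). So whp the algorithm can sort the accepted groups into $C$ families, one for each class.

To classify a user $u$, it takes from each family the first group $T_c$, in a fixed order, that does not contain $u$. Such a group exists because every class has at least $n+1$ pool users.

For the analysis, define $T_c$ as the first accepted group that avoids $u$ and has at least $(1-\eta)n$ users in class $c$. Whp the two definitions agree for all $u$ and $c$. The second does not depend on $S_u$. Neither does the event that these groups exist and that their majority parts $X_c$ satisfy Lemma 3(a). We condition on choices of the other users for which this event holds, and $S_u$ remains uniform.

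Define
$$g_c(i)=\begin{cases}1&\text{if nobody in }T_c\text{ ranks }i,\\ 1/s&\text{if }T_c\text{ gives }i\text{ the same ranking as the class of }u,\\ \sqrt\eta&\text{otherwise.}\end{cases}$$
The algorithm knows $g_c(i)$ for $i\in S_u$. It assigns $u$ to the class that maximizes the score $\prod_{i\in S_u}g_c(i)$.

*Lemma 5:* If $u$ is in class $c$ and $c'\ne c$, then
$$\frac1I\sum_i\frac{g_{c'}(i)}{g_c(i)}\le\theta(\lambda)^2+O(\sqrt\eta\,\lambda).$$

*Proof:* Replacing $T_c,T_{c'}$ by $X_c,X_{c'}$ affects at most $2\eta nm\le2\eta\lambda I$ items. The ratio is at most $1/(s\sqrt\eta)$, so the average changes by $O(\sqrt\eta\lambda)$. Both $\beta_{X_c}$ and $\beta_{X_{c'}}$ equal $1-q+O(\eta\lambda)$. By Lemma 3(a), the new average is at most
$$\big(q+(1-q)s\big)\big(q+(1-q)(\rho/s+\sqrt\eta)\big)+O(\eta\lambda).$$
Since $\rho/s=s$, the lemma follows. ■

*Proof of Theorem 2:* Take $m=\lceil(1+\varepsilon)m^*\rceil$ and $n=\min\{N-1,\lfloor\Lambda I/m\rfloor\}$, where $\Lambda$ is a large constant. Then $n\to\infty$ and $\lambda\sim\min\{Nm/I,\Lambda\}$. Since $\psi(\min\{x,\Lambda\})\ge\psi(x)\psi(\Lambda)/\psi(\infty)$, we can choose $\Lambda$ so that
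$$(1+\varepsilon/2)L\le m\psi(\lambda)=O(L).$$
Either hypothesis of the theorem gives $\kappa L\ge\log C$, so (8) holds.

By (2) and Lemma 5, a given wrong class ties or beats the true class of $u$ with probability at most
$$\exp\big(-2m\psi(\lambda)+O(\sqrt\eta\,L)\big).\tag{11}$$
There are at most $2NC^2=2e^{2L}$ pairs of a user and a wrong class. For small $\eta$ the total error probability tends to 0. ■

## X. The Non-Integer Case

We now prove Theorem 3. Let $k=\lfloor1/\rho\rfloor$, so that $1/(k+1)<\rho<1/k$. The idea is that, for almost every pair of classes, other classes point out items on which the pair agrees unusually rarely.

For a set $H$ of $k+1$ classes, let $D_H$ be the set of items to which they give $k+1$ different rankings. For $c\notin H$ and $c'\in H$ put
$$\Delta(c,c',H)=\big(\rho|D_H|-|A_{cc'}\cap D_H|\big)/I.$$

*Lemma 6:* There are constants $t$ and $\gamma_1>0$, depending only on $\rho$, with the following property. For each $c$, all but fewer than $t$ classes $c'\ne c$ have $\Delta(c,c',H)\ge\gamma_1$ for some $H$.

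*Proof:* Choose $t$ with $k(\rho+1/t)<1$, and take any $t$ classes other than $c$. An item on which they take at most $k$ values has at least $t^2/k$ ordered agreeing pairs of classes, counting identical pairs. The average item has at most $\rho t^2+t$ such pairs. So a fraction at least $1-k(\rho+1/t)$ of the items receive more than $k$ values.

It follows that some $H$ among these $t$ classes has $|D_H|\ge\gamma_0I$, where $\gamma_0>0$ depends only on $\rho$. The sets $A_{cc'}\cap D_H$ for $c'\in H$ are disjoint. Hence some $c'\in H$ has
$$\Delta(c,c',H)\ge\gamma_0\Big(\rho-\frac1{k+1}\Big)=:\gamma_1.$$
So there cannot be $t$ exceptional classes. ■

*Proof of Theorem 3:* Here $L=\frac32\log N$, and $Nm^*/I$ tends to a positive constant. Let $\varepsilon\le1/50$, $m=\lceil(1-\varepsilon)m^*\rceil$ and $n=N-1$. Then $\lambda$ and $m/L$ lie between positive constants that depend only on $\rho$. Concavity of $\psi$ gives $m\psi(\lambda)\ge(1-2\varepsilon)L$ for large $N$. Since $\log C=\frac23L$ and $\kappa(1-2\varepsilon)\ge0.72$, (8) holds. Choose the groups $T_c$ as in Section IX, and write $\theta=\theta(\lambda)$.

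The algorithm estimates $\Delta(c,c',H)$ by making the corresponding counts on the items ranked by all $k+2$ groups involved, and dividing by $(1-q)^{k+2}$. By Lemma 3(a) the error is $O(\eta)$, since the minority users of these groups rank only $O(\eta I)$ items.

Call a pair of classes *marked* if, in one of its two orders $(c,c')$, some $H$ has an estimate of at least $\gamma_1/2$. Fix such an order and such an $H$, by a rule that uses only the chosen groups. For small $\eta$, every marked pair has $\Delta\ge\gamma_1/4$. By Lemma 6, each class lies in fewer than $t$ unmarked pairs.

For an unmarked pair, compare the two scores as before. For a marked pair, let $R$ be the set of items that $T_c$ does not rank and to which the groups of the classes in $H$ give $k+1$ different rankings. Let $z=|R|/I$, which the algorithm knows. Let $z'I$ be the number of items of $R$ on which $r_c$ agrees with $T_{c'}$. By Lemma 3(a),
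$$\rho z-z'=q(1-q)^{k+1}\Delta+O(\eta)\ge\gamma_2$$
for small $\eta$, where $\gamma_2\in(0,1)$ depends only on $\rho$.

Put $x=\gamma_2/4$. On $R$, change the value $1/s$ of $g_{c'}$ to $(1+x)/s$, and call the result $\tilde g_{c'}$. Recall that $g_c=1$ on $R$. If $u$ is in class $c$, the change adds $xz'/s\le x(zs-\gamma_2)$ to the average in Lemma 5. If $u$ is in class $c'$, it subtracts at least $zsx/(1+x)-O(\eta)$ from the average of the inverse ratio. Thus
$$\frac1I\sum_i\frac{\tilde g_{c'}(i)}{g_c(i)}\le\theta^2+x(zs-\gamma_2)+O(\sqrt\eta)\qquad(u\text{ in class }c),$$
$$\frac1I\sum_i\frac{g_c(i)}{\tilde g_{c'}(i)}\le\theta^2-xzs+x^2+O(\sqrt\eta)\qquad(u\text{ in class }c').$$
Let $c'$ win the comparison if
$$\prod_{i\in S_u}\frac{\tilde g_{c'}(i)}{g_c(i)}\ge\exp\Big(\frac{mx(zs-\gamma_2/2)}{\theta^2}\Big),$$
and let $c$ win otherwise. By (2), in both cases the true class loses with probability at most
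$$\theta^{2m}\exp\big(-m\gamma_2^2/16+O(\sqrt\eta\,m)\big).$$
This improves (11) by a factor $e^{-\gamma_3L}$, where $\gamma_3>0$ depends only on $\rho$.

Assign $u$ to the class that wins all its comparisons, if there is one. The probability of any error is at most
$$2e^{4\varepsilon L+O(\sqrt\eta L)}\big(t/C+e^{-\gamma_3L}\big)+o(1).$$
Since $C=e^{2L/3}$, this tends to 0 when $\varepsilon$ and $\eta$ are small. ■

## XI. Conclusions

For classes of unknown size between $N$ and $2N$, we found the sharp number of rankings needed to identify all classes. The result holds for any number of classes when the overlap bound is $1/k$, and for $N^{o(1)}$ classes under any fixed overlap bound. In the first case, random $k$-valued vectors, modified on a vanishing fraction of the items, are asymptotically the hardest instances.

Three questions remain open.

- We do not know the threshold when $1/\rho$ is not an integer and $C$ grows polynomially. Theorem 3 shows that it can be smaller than $m^*$.
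- Our lower bound moves a single user, so it does not cover exactly known class sizes.
- Our search over groups is not polynomial-time, and the results of [6], [7] suggest that this may be unavoidable when $C$ is large.
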